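# SHORT PROOFS FOR LEARNING FROM PUBLIC PRICES IN ACQUISITION GAMES WITH TRANSIENT IMPACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main result of Anonymous (2026) on agents who repeatedly buy exact quotas under transient price impact. Over $K$ episodes, projected gradient descent driven by public prices has $O(\log K)$ regret, and its squared distance to equilibrium is $O(1/K)$. This holds for fixed quotas and, in expectation, for private and possibly correlated ones. With fixed quotas, a constant step size gives geometric convergence.

We give a short, self-contained proof for the same algorithms under the same assumptions. All logarithmic-regret and $O(1/K)$ bounds follow from one single-agent inequality, because the agents' regrets against equilibrium have a nonnegative expected sum. For private quotas, we weight the error at each quota by the number of times that quota has occurred. The random step sizes then cancel, so the proof needs no importance weighting and no tail bounds. Every bound is at least as strong as the original.

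## 1 INTRODUCTION

Suppose that $N$ buyers share a market for $T$ periods, and that each must finish with a prescribed amount. Their total purchase $q_t$ moves the price $P_t$ immediately and through a decaying state $I_t$:

$$P_t=I_t+\kappa q_t\qquad\text{and}\qquad I_{t+1}=\gamma I_t+\lambda q_t .\tag{1}$$

The interaction repeats for $K$ episodes, and a buyer sees only prices and its own purchases. Anonymous (2026) shows that this feedback suffices for logarithmic regret and last-iterate convergence. The result is stated there as Theorem 3.1 for fixed quotas and as Theorem 3.2 for private quotas. We take it as that paper's main theorem and prove both forms, together with the equilibrium result on which they rest (Theorem 2.1). We keep the original theorem numbers. The separate results on learning within one episode are not treated here.

**Main Question and Relation to the Original Analysis.** The original proof handles existence, regret and convergence one at a time, first for schedules and then again for Bayesian policies. Its hardest step is convergence with private quotas, where each quota has its own random step size. That step treats the algorithm as a perturbation of importance-weighted gradient descent and estimates the perturbation. We ask:

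> *Is convergence to equilibrium already contained in the regret inequality of a single agent?*

**Contributions and Techniques.** It is, and the proof rests on three observations.

First, delaying a vector by one period cannot increase its norm. This gives both the curvature and the operator norm of the price map. A single contraction then yields existence and uniqueness of the Nash and Bayesian equilibria, as well as the geometric rate.

Second, an exact identity shows that in every episode the agents' regrets against their equilibrium strategies have a nonnegative expected sum. Adding their regret inequalities therefore leaves a recursion for the distance to equilibrium.

Third, this addition still works when the step sizes are random and differ among agents, provided that each squared error is weighted by its *observed count*. The only probabilistic estimates needed are a symmetry argument and the variance of a binomial variable.

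| Step | Anonymous (2026) | This paper |
|---|---|---|
| Curvature and smoothness | Telescoped sum of squares; block Jacobian bounds | One norm comparison; triangle inequality |
| Existence and uniqueness | Rosen's theorem and a uniqueness argument, for each game | The contraction already needed for the geometric rate |
| Regret and $O(1/K)$ bounds | Separate calculations | Sums of one inequality |
| Random step sizes | Importance-weighted oracle, random diagonal operator, inverse binomial moments, Chernoff bound | Count weights, symmetry, one variance |

For fixed quotas the original argument is close to the textbook one, and our saving is to remove the existence theorem and merge steps. For private quotas the convergence argument is different, and most of the simplification lies there.

**Relation to Previous Work.** The model, the algorithms, the price-gradient formula and the gradient bound are due to Anonymous (2026), who builds on Kearns & Shi (2025) and Hossain et al. (2026). The latter formulate Bayesian equilibrium as a variational inequality in $L^2$, as we do. The curvature bound in Lemma A.1 is part of Lemma C.1 of Anonymous (2026), whose proof uses the same state recursion. It is also the classical eigenvalue bound for the matrix $(\gamma^{|s-t|})$ (Kac et al., 1953).

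Our one-step inequality rearranges that of Hazan et al. (2007). Multiplying it by the episode number to make it telescope is the device of Lacoste-Julien et al. (2012). Solving a variational inequality by contraction is classical (Lions & Stampacchia, 1967), and replaces the appeal to Rosen (1965). Nonnegative sums of regrets were used for last-iterate convergence by Anagnostides et al. (2022). Jordan et al. (2025) review the known rates for strongly monotone games.

Step sizes based on local counts appear, with almost-sure guarantees, in Borkar (1998) and Koshal et al. (2016). Weighting distances by inverse step sizes is familiar from adaptive methods (Duchi et al., 2011), including in games (Hsieh et al., 2021). What we add is the two-sided comparison (17) between count weights and probability weights, which turns such a potential into an $O(1/K)$ mean-square rate. We know of no earlier proof along these lines.

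## 2 Model, Notation and Preliminaries

Norms are Euclidean for vectors, Frobenius for schedule profiles, and operator norms for linear maps. We write $\mathsf P_{\mathcal C}$ for projection onto a closed convex set $\mathcal C$.

**The Acquisition Game.** Fix $\kappa,\lambda>0$, $\gamma\in(0,1]$ and an initial state $I_1=z\ge0$. For $b>0$ let $\mathcal X(b)=\{\boldsymbol x\in\mathbb R_+^T:\mathbf 1^\top\boldsymbol x=b\}$. Agent $i$ has quota $B_i$, chooses $\boldsymbol x_i\in\mathcal X(B_i)$ and pays $C_i=\sum_t x_{i,t}P_t$. A profile $\mathrm X$ has rows $\boldsymbol x_i$ and aggregate $\boldsymbol q=\sum_i\boldsymbol x_i$. We put $V_{-i}=\sum_{j\ne i}B_j$.

Let $(\mathrm L_\gamma)_{ts}=\gamma^{t-s-1}$ for $s<t$, and $0$ otherwise. Set $\mathrm A=\kappa\mathrm I+\lambda\mathrm L_\gamma$ and $\boldsymbol d_\gamma=(1,\gamma,\dots,\gamma^{T-1})^\top$. By (1), the price vector is $\boldsymbol P=z\boldsymbol d_\gamma+\mathrm A\boldsymbol q$, so

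$$C_i(\boldsymbol x_i;\mathrm X_{-i})=\boldsymbol x_i^\top(z\boldsymbol d_\gamma+\mathrm A\boldsymbol q),\qquad \boldsymbol g_i:=\nabla_{\boldsymbol x_i}C_i=\boldsymbol P+\mathrm A^\top\boldsymbol x_i .\tag{2}$$

The pseudo-gradient $\mathrm F(\mathrm X)$ has rows $\boldsymbol g_i$. Throughout, we impose the original *stability condition*

$$\mu:=\kappa-\frac{\lambda}{1+\gamma}>0.\tag{A}$$

**Theorem 2.1** (Monotonicity and Equilibrium)**.** *There is exactly one pure Nash equilibrium $\mathrm X^\star$. Any two profiles satisfy*

$$\langle \mathrm F(\mathrm X)-\mathrm F(\mathrm U),\mathrm X-\mathrm U\rangle\ge\mu\big(\|\mathrm X-\mathrm U\|^2+\|\boldsymbol q(\mathrm X)-\boldsymbol q(\mathrm U)\|^2\big).\tag{3}$$

The proof is in Appendix A.

**Standard Facts.** We use three textbook facts.

- A point $x\in\mathcal C$ minimizes a differentiable convex $f$ on $\mathcal C$ if and only if $\langle\nabla f(x),u-x\rangle\ge0$ for all $u\in\mathcal C$.
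- Projection is nonexpansive. For $x\in\mathcal C$ and $\eta>0$, we have $x=\mathsf P_{\mathcal C}(x-\eta g)$ if and only if $\langle g,u-x\rangle\ge0$ for all $u\in\mathcal C$.
- A contraction of a nonempty closed subset of Euclidean space into itself has exactly one fixed point.

## 3 Learning across Episodes from Public Prices

Each episode starts from the state $z$. By (2), after episode $k$ agent $i$ can compute its gradient $\boldsymbol g_i^k$ from the prices and its own schedule. Starting from any feasible schedule, it updates by

$$\boldsymbol x_i^{k+1}=\mathsf P_{\mathcal X(B_i)}\big(\boldsymbol x_i^k-\eta_k\boldsymbol g_i^k\big).\tag{4}$$

Its regret in episode $k$ against a schedule $\boldsymbol u$, and its cumulative regret, are

$$r_i^k(\boldsymbol u)=C_i(\boldsymbol x_i^k;\mathrm X_{-i}^k)-C_i(\boldsymbol u;\mathrm X_{-i}^k),\qquad \mathrm{Reg}_i(K)=\max_{\boldsymbol u\in\mathcal X(B_i)}\sum_{k=1}^Kr_i^k(\boldsymbol u).$$

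**Gradient Norm.** Write $\boldsymbol g_i=z\boldsymbol d_\gamma+\mathrm A(\boldsymbol q-\boldsymbol x_i)+(\mathrm A+\mathrm A^\top)\boldsymbol x_i$. The last two terms are nonnegative combinations of matrix columns, with total weights $V_{-i}$ and $B_i$. With $s=\sum_{t=0}^{T-1}\gamma^{2t}$, bounding the column norms gives

$$\|\boldsymbol g_i\|\le\mathcal G_i:=z\sqrt s+V_{-i}\sqrt{\kappa^2+\lambda^2s}+B_i\sqrt{4\kappa^2+2\lambda^2s}.\tag{5}$$

**Theorem 3.1** (Fixed Quotas)**.** *The following hold for every $K\ge1$.*

1. *If agent $i$ runs (4) with $\eta_k=1/(\mu(k+1))$, then, whichever feasible schedules the others play,*
$$\mathrm{Reg}_i(K)\le\frac{\mathcal G_i^2}{2\mu}\log(K+1).$$
2. *If every agent does so, then*
$$\|\mathrm X^K-\mathrm X^\star\|^2\le\frac{\sum_i\mathcal G_i^2}{\mu^2K}.$$
3. *Let $\gamma<1$, $\bar N\ge N$ and $\bar L=(\bar N+1)(\kappa+\lambda/(1-\gamma))$. If every agent runs (4) with $\eta_k=\mu/\bar L^2$, then each $\mathrm{Reg}_i(K)$ is bounded above independently of $K$, and*
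$$\|\mathrm X^K-\mathrm X^\star\|\le(1-\mu^2/\bar L^2)^{(K-1)/2}\,\|\mathrm X^1-\mathrm X^\star\|.$$

The original statement has $1+\log(K+1)$ in Part 1, and an additional maximum with the initial error in Part 2. Appendix B.2 gives the proof.

### 3.1 Private Quotas and Bayesian Equilibrium

Now let the quota vectors $\boldsymbol B^1,\boldsymbol B^2,\dots$ be independent draws from an unknown, finitely supported distribution $\mathcal D$. The coordinates of a draw may be dependent. We only consider types $b$ with $p_{i,b}:=\Pr(B_i=b)>0$.

A policy $\pi_i$ assigns a schedule $\pi_i(b)\in\mathcal X(b)$ to each type. A policy profile $\Pi$ is a *Bayesian Nash equilibrium* (BNE) if each $\pi_i(b)$ minimizes agent $i$'s expected cost given $B_i=b$. Distances are measured by

$$\|\Pi-\Pi'\|_{\mathcal D}^2=\sum_{i,b}p_{i,b}\|\pi_i(b)-\pi_i'(b)\|^2 .$$

Let $n_{i,b}^k$ count the episodes $j\le k$ with $B_i^j=b$, and fix any initial profile $\Pi^1$. When $B_i^k=b$, agent $i$ plays $\boldsymbol x_i^k=\pi_i^k(b)$ and changes only that schedule:

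$$\pi_i^{k+1}(b)=\mathsf P_{\mathcal X(b)}\Big(\pi_i^k(b)-\frac{\boldsymbol g_i^k}{\mu\,n_{i,b}^k}\Big).\tag{6}$$

Regret is now $\mathrm{Reg}_i(K)=\max_{\pi_i}\sum_{k\le K}r_i^k(\pi_i(B_i^k))$. Let $\mathcal G_{i,b}$ be any bound on $\|\boldsymbol g_i\|$ over the feasible profiles whose quota vector lies in the support of $\mathcal D$ and has $B_i=b$. One choice is (5) with the largest possible $V_{-i}$.

**Theorem 3.2** (Private Quotas)**.** *There is exactly one pure BNE $\Pi^\star$, and the following hold for every $K\ge1$.*

1. *If agent $i$ runs (6), then, whichever feasible schedules the others play,*
$$\mathbb E[\mathrm{Reg}_i(K)]\le\sum_b\frac{\mathcal G_{i,b}^2}{2\mu}\big(1+\log(1+Kp_{i,b})\big).$$
2. *If every agent does so, then*
$$\mathbb E\|\Pi^K-\Pi^\star\|_{\mathcal D}^2\le\frac{6\sum_{i,b}\mathcal G_{i,b}^2}{\mu^2K}.$$

Part 1 matches the detailed bound in Theorem E.4 of Anonymous (2026). Part 2 replaces the unspecified constant there by $6$. The proof, in Appendix B.3, tracks the potential

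$$W_k=\mathbb E\sum_{i,b}n_{i,b}^k\,\|\pi_i^{k+1}(b)-\pi_i^\star(b)\|^2 .\tag{7}$$

The weight $n_{i,b}^k$ cancels the denominator in (6). Hence all agents' regrets enter the change in $W_k$ with the same coefficient, whatever their counts are. We show that $W_k$ stays bounded and is comparable to $k$ times the mean-square error, up to an additive constant.

### 3.2 Extension: Larger Constant Steps

The norm comparison behind Lemma A.1 also improves the geometric rate. The theorems above do not depend on this extension, which is proved in Appendix B.4.

**Proposition 3.3.** *In the setting of Theorem 3.1, Part 3, any common constant step $0<\eta\le2/(\mu+\bar L)$ gives $\|\mathrm X^K-\mathrm X^\star\|\le(1-\eta\mu)^{K-1}\|\mathrm X^1-\mathrm X^\star\|$.*

With $\eta=1/\bar L$, the guaranteed number of episodes for halving the error drops from $O(\bar L^2/\mu^2)$ to $O(\bar L/\mu)$.

## 4 Conclusions and Open Questions

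The main guarantees for learning across episodes follow from one contraction and one regret inequality. Count weights let that inequality absorb the random step sizes caused by private quotas. Our proof uses independence across episodes and finitely many types. Does a count-weighted potential give the same rate for Markovian quotas? Does it have a useful analogue for a continuum of types?

## A Properties of the Acquisition Game

### A.1 Curvature and the Sum of Regrets

Write $Q(\boldsymbol v)=\boldsymbol v^\top\mathrm A\boldsymbol v$.

**Lemma A.1.** *For all $\boldsymbol v\in\mathbb R^T$, $Q(\boldsymbol v)\ge\mu\|\boldsymbol v\|^2$. If $\gamma<1$, then $\|\mathrm A\|\le\kappa+\lambda/(1-\gamma)$.*

*Proof.* Let $\boldsymbol a=\mathrm L_\gamma\boldsymbol v$ and $\boldsymbol w=\boldsymbol v+\gamma\boldsymbol a$. Since $a_1=0$ and $a_{t+1}=v_t+\gamma a_t=w_t$, the vector $\boldsymbol a$ is $\boldsymbol w$ delayed by one period. Hence

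$$\|\boldsymbol a\|\le\|\boldsymbol w\|.\tag{8}$$

By Cauchy–Schwarz,

$$\|\boldsymbol v\|^2+(1+\gamma)\langle\boldsymbol v,\boldsymbol a\rangle=\langle\boldsymbol w-\gamma\boldsymbol a,\boldsymbol w+\boldsymbol a\rangle\ge(\|\boldsymbol w\|-\|\boldsymbol a\|)(\|\boldsymbol w\|+\gamma\|\boldsymbol a\|)\ge0 .$$

Also, $\|\boldsymbol v\|\ge\|\boldsymbol w\|-\gamma\|\boldsymbol a\|\ge(1-\gamma)\|\boldsymbol a\|$. Both claims now follow from $\mathrm A\boldsymbol v=\kappa\boldsymbol v+\lambda\boldsymbol a$. □

Take profiles $\mathrm X,\mathrm U$, and put $\boldsymbol v_i=\boldsymbol x_i-\boldsymbol u_i$ and $\boldsymbol v=\sum_i\boldsymbol v_i$. The cost $C_i$ is quadratic in $\boldsymbol x_i$ with quadratic part $Q$. It is therefore convex, and

$$C_i(\boldsymbol x_i;\mathrm X_{-i})-C_i(\boldsymbol u_i;\mathrm X_{-i})=\langle\boldsymbol g_i(\mathrm X),\boldsymbol v_i\rangle-Q(\boldsymbol v_i).\tag{9}$$

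By (2), the rows of $\mathrm F(\mathrm X)-\mathrm F(\mathrm U)$ are $\mathrm A\boldsymbol v+\mathrm A^\top\boldsymbol v_i$. Since $\|\boldsymbol v\|\le\sqrt N\|\mathrm X-\mathrm U\|$, the map $\mathrm F$ is $(N+1)\|\mathrm A\|$-Lipschitz. Moreover,

$$\langle\mathrm F(\mathrm X)-\mathrm F(\mathrm U),\mathrm X-\mathrm U\rangle=Q(\boldsymbol v)+\sum_iQ(\boldsymbol v_i),\tag{10}$$

which proves (3). When we sum (9) over $i$ and insert (10), the terms $Q(\boldsymbol v_i)$ cancel:

$$\sum_i\big[C_i(\boldsymbol x_i;\mathrm X_{-i})-C_i(\boldsymbol u_i;\mathrm X_{-i})\big]=\langle\mathrm F(\mathrm U),\mathrm X-\mathrm U\rangle+Q(\boldsymbol v)\ \ge\ \langle\mathrm F(\mathrm U),\mathrm X-\mathrm U\rangle.\tag{11}$$

Finally, apply (3) to two profiles that differ only in row $i$. If $\mathcal G$ bounds $\|\boldsymbol g_i\|$ at both, we get $2\mu\|\boldsymbol v_i\|^2\le2\mathcal G\|\boldsymbol v_i\|$. Thus a gradient bound also bounds the diameter of the agent's feasible set:

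$$\|\boldsymbol x_i-\boldsymbol u_i\|\le\mathcal G/\mu.\tag{12}$$

### A.2 Existence and Uniqueness of Equilibrium

We prove the equilibrium claims of Theorems 2.1 and 3.2 together, since fixed quotas are the case where $\mathcal D$ is a point mass.

*Proof.* Regard a policy profile $\Pi$ as the random matrix $\Pi(\boldsymbol B)$ with rows $\pi_i(B_i)$, where $\boldsymbol B\sim\mathcal D$. Matrix-valued functions on the support of $\mathcal D$ form a Euclidean space under the inner product $\mathbb E\langle\cdot,\cdot\rangle$. The policy profiles are a nonempty compact convex subset $\mathcal P$ of this space, with distance $\|\cdot\|_{\mathcal D}$. Let $\mathrm F$ act pointwise.

A profile $\Pi^\star$ is a BNE if and only if

$$\mathbb E\langle\mathrm F(\Pi^\star),\Pi-\Pi^\star\rangle\ge0\qquad\text{for all }\Pi\in\mathcal P.\tag{13}$$

Indeed, (13) is the $p_{i,b}$-weighted sum of the first-order conditions of all types, and varying a single $\pi_i(b)$ recovers each condition. Hence, for any $\eta>0$, the equilibria are the fixed points of

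$$\Gamma(\Pi)=\mathsf P_{\mathcal P}\big(\Pi-\eta\mathrm F(\Pi)\big).$$

Choose any $\ell\ge(N+1)\|\mathrm A\|$ and set $\eta=\mu/\ell^2$. Drop the projection, expand the square, and apply (3) and the Lipschitz bound pointwise. This gives

$$\|\Gamma(\Pi)-\Gamma(\Pi')\|_{\mathcal D}^2\le(1-2\eta\mu+\eta^2\ell^2)\|\Pi-\Pi'\|_{\mathcal D}^2=\Big(1-\frac{\mu^2}{\ell^2}\Big)\|\Pi-\Pi'\|_{\mathcal D}^2 .\tag{14}$$

So $\Gamma$ is a contraction and has exactly one fixed point. □

## B Learning across Episodes: Proofs and Extension

### B.1 The One-Step Inequality

**Lemma B.1.** *Suppose that in episode $k$ agent $i$ plays $\boldsymbol x\in\mathcal X(b)$ and has gradient $\boldsymbol g$, with $\|\boldsymbol g\|\le\mathcal G$. Let $n\ge1$ and $\boldsymbol x^+=\mathsf P_{\mathcal X(b)}(\boldsymbol x-\boldsymbol g/(\mu n))$. Then every $\boldsymbol u\in\mathcal X(b)$ satisfies*

$$\Big[n\|\boldsymbol x^+-\boldsymbol u\|^2-(n-1)\|\boldsymbol x-\boldsymbol u\|^2\Big]+\|\boldsymbol x-\boldsymbol u\|^2+\frac2\mu\,r_i^k(\boldsymbol u)\le\frac{\mathcal G^2}{\mu^2n}.\tag{15}$$

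*Proof.* Nonexpansiveness gives

$$n\|\boldsymbol x^+-\boldsymbol u\|^2\le n\|\boldsymbol x-\boldsymbol u\|^2-\frac2\mu\langle\boldsymbol g,\boldsymbol x-\boldsymbol u\rangle+\frac{\mathcal G^2}{\mu^2n}.$$

By (9) and Lemma A.1, $\langle\boldsymbol g,\boldsymbol x-\boldsymbol u\rangle\ge r_i^k(\boldsymbol u)+\mu\|\boldsymbol x-\boldsymbol u\|^2$. Substituting proves the claim. □

### B.2 Fixed Quotas: The Proof of Theorem 3.1

**Part 1.** Sum (15), with $n=k+1$, over $k\le K$. The brackets telescope to at least $-\|\boldsymbol x_i^1-\boldsymbol u\|^2$, which the middle term for $k=1$ cancels. Therefore, for every $\boldsymbol u$,

$$\sum_{k\le K}r_i^k(\boldsymbol u)\le\frac{\mathcal G_i^2}{2\mu}\sum_{k\le K}\frac1{k+1}\le\frac{\mathcal G_i^2}{2\mu}\log(K+1).$$

**Part 2.** Put $e_k=\|\mathrm X^k-\mathrm X^\star\|^2$ and $S=\sum_i\mathcal G_i^2/\mu^2$. Sum the same inequality over the agents, with $\boldsymbol u=\boldsymbol x_i^\star$. By (11) and (13), $\sum_ir_i^k(\boldsymbol x_i^\star)\ge0$. Dropping this sum and multiplying by $k$ leaves

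$$k(k+1)e_{k+1}-(k-1)k\,e_k\le S.$$

Telescoping gives $e_K\le S/K$ for $K\ge2$. The case $K=1$ follows from (12).

**Part 3.** By Lemma A.1 we may take $\ell=\bar L$ in (14). Projection onto a product acts row by row, so $\Gamma$ is one round of (4). Iterating (14) gives the stated rate.

For the regret, use (9), the equilibrium condition $\langle\boldsymbol g_i(\mathrm X^\star),\boldsymbol x_i^\star-\boldsymbol u\rangle\le0$, and (12):

$$r_i^k(\boldsymbol u)\le\langle\boldsymbol g_i^k,\boldsymbol x_i^k-\boldsymbol x_i^\star\rangle+\langle\boldsymbol g_i^k-\boldsymbol g_i(\mathrm X^\star),\boldsymbol x_i^\star-\boldsymbol u\rangle\le\mathcal G_i\Big(1+\frac{\bar L}{\mu}\Big)\|\mathrm X^k-\mathrm X^\star\|.$$

The right side does not depend on $\boldsymbol u$ and is summable in $k$. □

### B.3 Private Quotas: The Proof of Theorem 3.2

Existence and uniqueness were shown in Appendix A.2.

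**Part 1.** Fix a realization of play, a policy $\pi_i$ and a type $b$. Sum (15), with $\boldsymbol u=\pi_i(b)$, over the occurrences $n=1,\dots,n_{i,b}^K$ of $b$. The brackets telescope to a nonnegative number. The regret on these episodes is therefore at most

$$\frac{\mathcal G_{i,b}^2}{2\mu}\sum_{n=1}^{n_{i,b}^K}\frac1n\le\frac{\mathcal G_{i,b}^2}{2\mu}\big(1+\log(1+n_{i,b}^K)\big).$$

Sum over $b$, maximize over $\pi_i$, and apply Jensen's inequality with $\mathbb E\,n_{i,b}^K=Kp_{i,b}$.

**Part 2.** Put $e_k=\mathbb E\|\Pi^k-\Pi^\star\|_{\mathcal D}^2$ and $S=\sum_{i,b}\mathcal G_{i,b}^2/\mu^2$. Recall $W_k$ from (7), with $W_0=0$.

*Adding the regret inequalities.* In episode $k$, apply (15) to each agent $i$ with $b=B_i^k$, $n=n_{i,b}^k$ and $\boldsymbol u=\pi_i^\star(b)$. Sum over $i$ and take expectations, noting that $\Pi^k$ is independent of $\boldsymbol B^k$.

- The brackets give $W_k-W_{k-1}$, because the types not drawn keep their counts and schedules.
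- The middle terms give $e_k$.
- The regrets have a nonnegative expected sum, by (11) with $\mathrm U=\Pi^\star(\boldsymbol B^k)$ and (13) with $\Pi=\Pi^k$.
- The right sides give at most $S/k$. Indeed, fix $(i,b)$ and read $0/0$ as $0$. The $k$ variables $\mathbb 1\{B_i^j=b\}/n_{i,b}^k$, $j\le k$, are identically distributed and sum to at most $1$. So each has mean at most $1/k$.

Hence

$$W_k\le W_{k-1}-e_k+\frac Sk .\tag{16}$$

*Comparing counts with probabilities.* For $k\ge1$, the count $n=n_{i,b}^k$ has mean $m=kp_{i,b}$ and variance at most $m$. By (12), the error $D=\|\pi_i^{k+1}(b)-\pi_i^\star(b)\|^2$ is at most $\mathcal G_{i,b}^2/\mu^2$. The AM–GM inequality then gives, in every realization,

$$|n-m|\,D\le\frac m2\,D+\frac{(n-m)^2}{2m}\cdot\frac{\mathcal G_{i,b}^2}{\mu^2}.$$

Taking expectations and summing over $(i,b)$, we obtain

$$|W_k-k\,e_{k+1}|\le\frac{k\,e_{k+1}+S}{2}.\tag{17}$$

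*Conclusion.* One side of (17) says that $k\,e_{k+1}\ge(2W_k-S)/3$. Inserting this into (16) at index $k+1$ yields

$$W_{k+1}\le\Big(1-\frac2{3k}\Big)W_k+\frac2{3k}\cdot2S .$$

Since $W_1\le S$ by (16), it follows that $W_k\le2S$ for all $k$. The other side of (17) now gives $k\,e_{k+1}\le2W_k+S\le5S$. Finally, $e_K\le S$ by (12), so for every $K\ge1$,

$$K e_K=(K-1)e_K+e_K\le6S.\qquad\square$$

### B.4 Larger Constant Steps: The Proof of Proposition 3.3

Let $\mathrm R=(1-\gamma^2)\mathrm L_\gamma-\gamma\mathrm I$. In the notation of Lemma A.1, $\mathrm R\boldsymbol v=\boldsymbol a-\gamma\boldsymbol w$ and $\boldsymbol v=\boldsymbol w-\gamma\boldsymbol a$. By (8),

$$\|\boldsymbol v\|^2-\|\mathrm R\boldsymbol v\|^2=(1-\gamma^2)(\|\boldsymbol w\|^2-\|\boldsymbol a\|^2)\ge0 .$$

Thus $\mathrm A=\alpha\mathrm I+\beta\mathrm R$ with $\|\mathrm R\|\le1$, where $\beta=\lambda/(1-\gamma^2)$ and $\alpha=\kappa+\gamma\beta$. Note that $\alpha-\beta=\mu$ and $\alpha+\beta=\kappa+\lambda/(1-\gamma)$.

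The linear part of $\mathrm F$ acts rowwise as $N\mathrm A+\mathrm A^\top$ on matrices with equal rows. It acts rowwise as $\mathrm A^\top$ on their orthogonal complement, the matrices whose rows sum to zero. On each of these invariant subspaces it has the form $j(\alpha\mathrm I+\beta\mathrm R')$, with $j\in\{1,N+1\}$ and $\|\mathrm R'\|\le1$. For $\eta\le2/(\mu+\bar L)$,

$$\|\mathrm I-\eta j(\alpha\mathrm I+\beta\mathrm R')\|\le|1-\eta j\alpha|+\eta j\beta=\max\{1-\eta j\mu,\ \eta j(\alpha+\beta)-1\}\le1-\eta\mu .$$

Since projection is nonexpansive, one round of (4) is a $(1-\eta\mu)$-contraction. It fixes $\mathrm X^\star$ by (13), and the claim follows. □
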